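# Gradient Flow for Deep Matrix Sensing: Exact Dynamics and Recovery at the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep linear network can fit an underdetermined system of measurements in many ways, and gradient methods tend to select a fit of low rank. We determine how many measurements this implicit bias needs. The ground truth is a wide $n\times d$ matrix of rank $r$ with fixed, distinct singular values. We prove that plain gradient flow on a full-width factorization of any depth $N\ge3$ recovers it, as the initialization vanishes, from $(1+\varepsilon)rd$ Gaussian measurements. It fails with $(1-\varepsilon)rd$. The flow therefore attains the information-theoretic limit without a penalty, injected noise or knowledge of the rank. We also compute the location and height of every plateau of the trajectory, with and without measurement noise. As a consequence, the effective rank need not increase monotonically during training. We find the exact sampling rate above which its plateaus increase for all such spectra.

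## 1 Introduction

Overparameterized networks generalize because the training algorithm prefers some interpolating solutions to others. Matrix sensing is a standard model in which this preference can be measured. One observes
$$y=\mathcal A(\widehat W)+\xi\in\mathbb R^m,$$
where $\widehat W\in\mathbb R^{n\times d}$ has low rank and $m<nd$. One then fits a linear network $W=W_N\cdots W_1$, with $W_1\in\mathbb R^{n\times d}$ and $W_2,\dots,W_N\in\mathbb R^{n\times n}$, by the gradient flow
$$\dot\theta=-\nabla\mathcal L(\theta),\qquad \theta=(W_1,\dots,W_N),\qquad \mathcal L(\theta)=f(W),\quad f(W)=\tfrac12|y-\mathcal AW|^2 .\tag{1}$$
The architecture places no constraint on $W$. We initialize by
$$W_1(0)=0,\qquad W_2(0)=\dots=W_N(0)=\alpha I.\tag{2}$$

Chou, Gieshoff, Maly and Rauhut [4] solved the dynamics for a fully observed symmetric matrix, and (2) is the endpoint of their family of perturbed identity initializations. They showed that the effective rank $\|W\|_*/\|W\|$ climbs through a sequence of plateaus. They asked for a corresponding analysis of matrix sensing, and expected the effective rank to remain monotone there. Experiments in [5] raise a quantitative question: networks of depth three and four recover $\widehat W$ from almost the optimal number of measurements. This paper answers these questions for wide matrices.

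### 1.1 Contribution and Outline

| | Depth | Measurements | Sample size |
|---|---|---|---|
| [4] | any | full observation | – |
| [8], [3] | 2, any | commuting | – |
| [13], [19], [18], [10] | 2 | restricted isometry | sufficient, up to constants |
| **This paper** | $\ge3$ | Gaussian, $d/n$ large | **sharp threshold $rd$** |

Throughout we fix the depth $N\ge3$, the singular values $\sigma_1>\dots>\sigma_r>0$ of $\widehat W$, a noise level $\omega\ge0$ and a sampling rate $\delta>0$. Constants may depend on these but not on $n,d,\alpha$. We put $\sigma_i=0$ for $i>r$ and assume
$$m=\lceil\delta d\rceil,\qquad n>\max(r,\delta).$$
The entries of $\mathcal A$ and $\xi$ are independent centered Gaussians with variances $1/m$ and $\omega^2/m$. The singular vectors of $\widehat W$ are arbitrary.

**I. The recovery threshold.**

**Theorem 1.1.** *Let $\omega=0$.*

*(a) Let $\delta>r$. There is a constant $C$, and for every $\varepsilon>0$ a number $K$, such that the following holds for $d\ge Kn$ with probability at least $1-\varepsilon$. For all $0<\alpha\le1/(K\sqrt n)$,*
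$$\|W(t)-\widehat W\|_*\le C(\sqrt n\,\alpha)^N\qquad\text{for all }t\ge C\alpha^{2-N}.$$
*In particular, $\lim_{\alpha\to0}\lim_{t\to\infty}W(t)=\widehat W$.*

*(b) If $\delta<r$ and $d$ is large, then $\lim_{\alpha\to0}\lim_{t\to\infty}W(t)=\widehat W$ has probability zero.*

Matrices of rank $r$ have $r(n+d-r)\approx rd$ degrees of freedom, so the threshold is optimal. For comparison, orthogonally invariant convex penalties need $(2-r/n)\,rd$ measurements (Section 3.2).

**II. The trajectory.** For $0\le k\le r$, let $X_k$ minimize $f$ over the matrices whose columns lie in the span of the first $k$ left singular vectors of $\widehat W$. Define
$$q_k=1-\frac k\delta,\qquad \nu_k=\frac{\omega^2+\sum_{i>k}\sigma_i^2}{\delta-k},\qquad \Gamma_i(j,l)=\Gamma_i(l,j)=q_jq_l\sigma_i^2+q_l^2\nu_l\quad(j\le l).$$
Times $0=\tau_0<\dots<\tau_{r+1}$ and functions $\gamma_{ij}(\tau)$, for $i>j$, are defined recursively. All $\gamma_{ij}$ start at zero. On $[\tau_k,\tau_{k+1})$ only the $\gamma_{ik}$ with $i>k$ move, according to
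$$\gamma_{ik}'=(1+G_i)^{(N-1)/2},\qquad G_i=\sum_{j,l=0}^{k}\Gamma_i(j,l)\gamma_{ij}\gamma_{il},\tag{3}$$
and $\tau_{k+1}$ is the blow-up time of $\gamma_{k+1,k}$. Appendix B shows that this is well defined, that $\tau_r<\infty$, and that $\tau_{r+1}=\infty$ exactly when $\omega=0$.

**Theorem 1.2.** *Let $\delta>r$ and $\omega\ge0$. For every $\varepsilon>0$ there is $K$ such that the following holds for $d\ge Kn$ with probability at least $1-\varepsilon$. For all $0<\alpha\le1/(K\sqrt n)$ and $0\le k\le r$,*
$$\|W(t)-X_k\|_*\le\varepsilon\qquad\text{whenever}\qquad\tau_k+\varepsilon\le\alpha^{N-2}t\le\tau_{k+1}-\varepsilon .$$
*Up to errors $\varepsilon$, the nonzero singular values of $X_k$ are $(\sigma_i^2+\nu_k)^{1/2}$ for $i\le k$, and*
$$\|X_k-\widehat W\|_F^2=k\nu_k+\sum_{i>k}\sigma_i^2 .$$

With noise, stopping on the $r$-th plateau thus gives the least squares estimator of an oracle who knows the column space of $\widehat W$. Its squared error is $r\omega^2/(\delta-r)$. As $\delta\to\infty$, the formulas give $\tau_k\propto1/\sigma_k$ and the best rank-$k$ approximations, in agreement with [4].

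**III. Monotonicity of the effective rank.** By Theorem 1.2, the effective rank on the $k$-th plateau tends to
$$E_k=\sum_{i=1}^k\Big(\frac{\sigma_i^2+\nu_k}{\sigma_1^2+\nu_k}\Big)^{1/2}.$$

**Theorem 1.3.** *Let $\omega=0$, $\delta>r\ge2$ and $\delta_*=r-1+\frac{(r-2)^2}{2r-3}$. If $\delta\ge\delta_*$, then $E_1<\dots<E_r$ for every spectrum $\sigma_1>\dots>\sigma_r>0$. If $\delta<\delta_*$, which is possible exactly for $r\ge5$, then $E_{r-1}>E_r$ on a nonempty open set of spectra.*

Note that $\delta_*\sim3r/2$. Below this rate the effective rank can drop between two long plateaus, even though the ground truth is recovered.

Section 2 analyzes the dynamics and proves Theorem 1.2. Section 3 proves Theorems 1.1 and 1.3. Section 4 discusses the limits of the results.

### 1.2 Related Work

Gunasekar et al. [8] conjectured that small initialization leads to minimal nuclear norm. Arora et al. [3] observed that deep factorizations can do better, and counterexamples to explanations by norms appear in [16, 14]. For $N=2$, recovery under the restricted isometry property is proved in [13, 19, 18], and incremental learning in [10]. These proofs require small isometry constants, which are unavailable near $m=rd$. High-dimensional dynamics of quadratic networks are studied in [15], and [21] extends [4] to perturbed targets.

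The picture of a trajectory that gains one rank at a time is developed by Li, Luo and Lyu [14] and by Jacot et al. [9]. For deep networks their rigorous results concern the first escape. We borrow from them the idea of comparing with a trajectory started along the top singular direction of the residual. The conservation laws we use are standard [2]. Initializations with one zero layer, and the gradient lower bound they give, appear in [22].

Our comparison trajectory is a deep version of the group-sparse model in [12]. Message passing with a suitable nonconvex denoiser approaches the information-theoretic limit for large blocks [7], and behaves near-optimally for matrices [17]. Those algorithms are designed for the purpose, whereas (1) is not. The phase transition of the nuclear norm is described in [6, 1].

### 1.3 Notation

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|,\|\cdot\|_F,\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Singular values are $s_1\ge s_2\ge\dots$. Matrix error terms refer to the operator norm unless stated otherwise. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants.

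A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. We apply this to singular values and singular subspaces through the symmetric dilation.

The flow commutes with rotations, so we may assume $\widehat W=\sum_{i\le r}\sigma_ie_ix_i^\top$ with orthonormal $x_i$. If $Z$ has rows $z_i^\top$, we write $\mathcal AZ=\sum_iA_iz_i$ with $A_i\in\mathbb R^{m\times d}$. The rows of $\mathcal A^*h$ are then $(A_i^\top h)^\top$. Put
$$R(W)=\mathcal A^*(y-\mathcal AW),\qquad R=R(W(t)),\qquad g_k=y-\mathcal AX_k,\qquad R_k=\mathcal A^*g_k .$$
The matrix $X_k$ is supported on the first $k$ rows, and these rows of $R_k$ vanish.

## 2 The Dynamics of Gradient Flow

Let $\delta>r$. We work along a sequence of instances with $n/d\to0$ and $\sqrt n\,\alpha\to0$. The symbol $o(1)$ refers to this sequence, with all auxiliary parameters fixed, and is uniform in time on the interval considered.

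Randomness enters through countably many statements of convergence in probability, none of which involves $\alpha$. After passing to a subsequence they all hold almost surely, and the remaining argument is deterministic. This suffices. If Theorem 1.1(a) or 1.2 failed for some $\varepsilon$, there would be a sequence with $K\to\infty$ and failure probabilities above $\varepsilon$. Along every subsequence, bad values of $\alpha$ would then occur infinitely often with probability at least $\varepsilon$.

### 2.1 The Critical Points

Call a function of $(A_1,\dots,A_r,\xi)$ *invariant* if it is unchanged under $A_i\mapsto A_iO_i$ for all orthogonal $O_i$ with $O_ix_i=x_i$. The vectors $y$ and $g_k$ are invariant. The following lemma is proved in Appendix A.

**Lemma 2.1.** *With probability tending to one:*

*(a) $|y|\le C$, $|\mathcal AZ|\le C\|Z\|_*$ and $\|\mathcal A^*h\|_F\ge c\sqrt n\,|h|$ for all $Z,h$. If $Z$ is supported on the first $r$ rows, then $|\mathcal AZ|\ge c\|Z\|_F$.*

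*(b) For given bounded invariant vectors $h,h'$, the matrix $\mathcal A^*h\,(\mathcal A^*h')^\top$ is diagonal up to $o(1)$.*

*(c) For $k\le r$ and $j\le l\le r$,*
$$X_kX_k^\top=\operatorname{diag}\big((\sigma_i^2+\nu_k)1_{i\le k}\big)+o(1),\qquad R_jR_l^\top=\operatorname{diag}\big(\Gamma_i(j,l)1_{i>l}\big)+o(1),$$
*and $\|X_k-\widehat W\|_F^2=k\nu_k+\sum_{i>k}\sigma_i^2+o(1)$. Every $Z$ supported on $k$ of the first $r$ rows has $f(Z)\ge f(X_k)-o(1)$.*

For a matrix of rank $k$ whose column and row spaces have projections $\Pi$ and $\Pi'$, let
$$PZ=Z-(I-\Pi)Z(I-\Pi')$$
be the projection onto the tangent space of the rank-$k$ matrices. Let $Y_k$ consist of the first $k$ rows of $X_k$, and set
$$F(\Lambda,Y)=f\begin{pmatrix}Y\\ \Lambda Y\end{pmatrix},\qquad \Lambda\in\mathbb R^{(n-k)\times k},\quad Y\in\mathbb R^{k\times d}.$$

**Lemma 2.2.** *For $1\le k\le r$ we have $\nabla^2F(0,Y_k)\succeq c$. On the matrices of rank $k$, the function $f$ has a local minimizer $X_k^\sharp$ with $\|X_k^\sharp-X_k\|_F=o(1)$. Every $X$ of rank $k$ with $\|X-X_k^\sharp\|_F\le c$ satisfies*
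$$f(X)-f(X_k^\sharp)\asymp\|X-X_k^\sharp\|_F^2,\qquad\|PR(X)\|_F\asymp\|X-X_k^\sharp\|_F .\tag{4}$$

*Proof.* Let $\Phi(\Lambda)=\min_YF(\Lambda,Y)$. By Lemma 2.1(a), the derivatives of $F$ are bounded on bounded sets, and $F$ is uniformly strongly convex in $Y$ for $\|\Lambda\|_F\le c$. Hence $\Phi$ has bounded derivatives up to order three on this ball.

Let $Q_\Lambda$ project onto the orthogonal complement of the range of $\binom I\Lambda$. For fixed $\Lambda$, the vector $\xi+\mathcal A(Q_\Lambda\widehat W)$ is independent of the map $Y\mapsto\mathcal A\binom Y{\Lambda Y}$. Therefore $2\Phi(\Lambda)$ has the law of $(\omega^2+\|Q_\Lambda\widehat W\|_F^2)\chi^2_{m-kd}/m$. An $\epsilon$-net of the ball has $(C/\epsilon)^{nk}$ points, and $nk=o(m)$. Chi-square concentration thus shows that $\Phi$ is uniformly within $o(1)$ of
$$\bar\Phi(\Lambda)=\frac{q_k}2\big(\omega^2+\|Q_\Lambda\widehat W\|_F^2\big)=\bar\Phi(0)+\frac{q_k}2\sum_{l\le k<i}(\sigma_l^2-\sigma_i^2)\Lambda_{il}^2+O(\|\Lambda\|_F^3).$$
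Finite differences and the bound on third derivatives give $\nabla\Phi(0)=o(1)$ and $\nabla^2\Phi(0)\succeq c$.

The latter is the Schur complement of the $Y$-block in $\nabla^2F(0,Y_k)$, so $\nabla^2F(0,Y_k)\succeq c$. Consequently $F$ is strongly convex on a ball of fixed radius, with gradient $o(1)$ at the center. Since $s_k(Y_k)\ge c$, the map $(\Lambda,Y)\mapsto\binom Y{\Lambda Y}$ is a bi-Lipschitz chart of a neighborhood of $X_k$ of fixed radius. The claims follow. ∎

Put $X_0^\sharp=0$ and $R_k^\sharp=R(X_k^\sharp)=R_k+o(1)$.

### 2.2 Splitting the Flow

The differences $W_{j+1}^\top W_{j+1}-W_jW_j^\top$ are conserved by (1). They equal $\alpha^2I$ for $j=1$ and vanish for $j\ge2$. Successive polar decompositions therefore give smooth orthogonal matrices $O_j$, with $O_N=I$, such that
$$W_1=O_1^\top V,\qquad W_j=O_j^\top SO_{j-1}\ \ (j\ge2),\qquad S=(\alpha^2I+VV^\top)^{1/2}.\tag{5}$$
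Thus $W=S^{N-1}V$ has the same singular vectors as $V$.

**Lemma 2.3.** *We have $\dot V=\mathcal F_\alpha(V,R):=S^{N-1}R+\Omega V$, where the antisymmetric matrix $\Omega$ solves*
$$S^{N-1}\Omega+\Omega S^{N-1}=\sum_{j=2}^NS^{2(N-j)}(RV^\top-VR^\top)S^{2(j-2)}.$$
*Moreover, $\mathcal F_\alpha(\alpha Z,R)=\alpha^{N-1}\mathcal F_1(Z,R)$, and $\mathcal F_1$ is Lipschitz in operator norm on bounded sets, uniformly in the dimensions.*

*Proof.* The first formula holds with $\Omega=\dot O_1O_1^\top$. Differentiating $W_N\cdots W_2=S^{N-1}O_1$ by (1) gives
$$\tfrac{d}{dt}S^{N-1}+S^{N-1}\Omega=\sum_{j=2}^NS^{2(N-j)}RV^\top S^{2(j-2)}.$$
Subtract the transpose. The scaling is immediate. For $\alpha=1$ we have $S\succeq I$, where the square root is operator Lipschitz. The solution for a right-hand side $H$ is $\int_0^\infty e^{-xS^{N-1}}He^{-xS^{N-1}}dx$, which gives the last claim. ∎

The loss decreases, so $\|R\|\le C$ at all times. Since $\Omega$ is antisymmetric, the singular values of $V$ satisfy, for almost all $t$,
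$$|\dot s_i|\le C(\alpha^2+s_i^2)^{(N-1)/2}.\tag{6}$$
Differentiating $W_NW_N^\top$ and $W_1^\top W_1$ gives
$$\tfrac d{dt}VV^\top=RW^\top+WR^\top,\qquad\tfrac d{dt}V^\top V=R^\top W+W^\top R.\tag{7}$$

If $s_k(V)>s_{k+1}(V)$, let $\Pi_k,\Pi_k'$ project onto the top $k$ left and right singular vectors, and let $P$ be the associated tangent projection. For $k=0$ all three are zero. A curve $H(t)$ with $\Pi_kH=0=H\Pi_k'$ satisfies $P\dot H=-\dot\Pi_kH-H\dot\Pi_k'$. Hence the tail $D_k=(I-\Pi_k)V$ obeys the exact equation
$$\dot D_k=\mathcal F_\alpha(D_k,R-PR)-\dot\Pi_kD_k-D_k\dot\Pi_k'.\tag{8}$$
For given $k$, we measure the distance to the plateau by
$$a(t)=\|\Pi_kW-X_k^\sharp\|_F,\qquad b(t)=\sum_{i>k}s_i(W).$$

**Lemma 2.4.** *There is $c_0>0$ such that, if $a(t_0)\le c_0$ and $b\le c_0$ on $[t_0,t_1]$, then on this interval*
$$a(t)\le Ce^{-c(t-t_0)}a(t_0)+C\int_{t_0}^te^{-c(t-x)}b(x)\,dx,$$
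$$\|R-R_k^\sharp\|+\|PR\|_F+\|\dot\Pi_k\|_F+\|\dot\Pi_k'\|_F\le C(a+b).$$
*In particular, $\sup a\le C(a(t_0)+\sup b)$ and $\int a\le C(a(t_0)+\int b)$.*

*Proof.* The case $k=0$ follows from Lemma 2.1(a). Otherwise write $W=X+H$ with $X=\Pi_kW$, and suppose that $a$ is below a small constant. The gap $s_k(V)-s_{k+1}(V)$ is then bounded below. Lemma 2.1(a) gives $\|R-R(X)\|\le Cb$ and $\|R(X)-R_k^\sharp\|\le Ca$. Tangent matrices have rank at most $2k$, so (4) gives $\|PR\|_F\le C(a+b)$. By (7), both projections move with speed at most $C\|PR\|_F$.

Next, $\dot W=\mathcal K R$, where
$$\mathcal KZ=S^{2N-2}Z+\sum_{j=2}^NS^{2(N-j)}ZV^\top S^{2(j-2)}V .$$
Each summand is a positive semidefinite operator commuting with $P$. The first and last summands show that $\mathcal K\succeq c$ on the tangent space. Since $\dot X=\mathcal KPR+\dot\Pi_kH+H\dot\Pi_k'$, the function $\varphi=f(X)-f(X_k^\sharp)\asymp a^2$ satisfies
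$$\dot\varphi=-\langle PR(X),\dot X\rangle\le-ca^2+Cab.$$
Integrating the resulting inequality for $\sqrt\varphi$ gives the bound on $a$. For small $c_0$, this bound keeps $a$ below the constant assumed. ∎

### 2.3 The Plateaus

The tail remembers all earlier residuals. For $\tau\in[\tau_k,\tau_{k+1})$, we describe it by
$$Z_k(\tau)=\sum_{j=0}^k\operatorname{diag}\big(\gamma_{ij}(\tau)1_{i>k}\big)R_j .$$
We prove the following statement by induction on $k\le r$.

**(I$_k$)** *There are times $t_k$ with*
$$\alpha^{N-2}t_k\to\tau_k,\qquad\|\Pi_kW(t_k)-X_k\|_F\to0,\qquad\|\alpha^{-1}D_k(t_k)-Z_k(\tau_k)\|\to0 .$$

It holds for $k=0$ with $t_0=0$.

**Lemma 2.5.** *Assume (I$_k$) and fix $\tau'\in(\tau_k,\tau_{k+1})$. For $t=t_k+\alpha^{2-N}(\tau-\tau_k)$ with $\tau\in[\tau_k,\tau']$,*
$$a+b=o(1),\qquad\alpha^{-1}D_k(t)=Z_k(\tau)+o(1).$$

*Proof.* Constants in this proof may depend on $\tau'$. By Lemma 2.1(c), $Z_kZ_k^\top=\operatorname{diag}(G_i1_{i>k})+o(1)$, and $R_kZ_k^\top$ is diagonal up to $o(1)$. The corresponding $\Omega$ is therefore $o(1)$, and (3) says that
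$$Z_k'=\mathcal F_1(Z_k,R_k)+o(1).$$
As long as $\|\alpha^{-1}D_k-Z_k\|\le1$, we have $b\le Cn\alpha^N$ and $\int b\,dt\le Cn\alpha^2=o(1)$. Lemma 2.4 then gives $a=o(1)$ and $R-PR=R_k+o(1)$. It also shows that $\Pi_k$ and $\Pi_k'$ have total variation $o(1)$. Now apply Grönwall's inequality to (8) in the time variable $\tau$. ∎

### 2.4 Escape of One Singular Value

Let $k<r$, and let $(\rho,u,v)$ be the $(k+1)$-st singular triple of $V$. Put
$$z=A_{k+1}^\top g_k,\qquad\hat z=z/|z|,\qquad\mu=q_k(\sigma_{k+1}^2+\nu_k)^{1/2},\qquad Z^+=Z_{k+1}(\tau_{k+1}).$$
By Lemma 2.1(c), the top singular value of $R_k^\sharp$ is $\mu+o(1)$, with singular vectors $(u^\sharp,v^\sharp)=(e_{k+1},\hat z)+o(1)$. Its second singular value is at most $\mu-c$.

**Lemma 2.6.** *Assume (I$_k$). There is $\rho_1>0$ such that for every large $M$ there is a time $t'$ with*
$$|\alpha^{N-2}t'-\tau_{k+1}|+\|\alpha^{-1}D_{k+1}(t')-Z^+\|\le C/M+o(1),\tag{9}$$
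*and $s_{k+2}(V)\le C\alpha$ on $[t',t'+c\alpha^{2-N}]$. After $t'$, the value $\rho$ increases from $o(1)$ to $\rho_1$ within time $C\alpha^{2-N}/M$. During this time $\Pi_{k+1},\Pi_{k+1}'$ have total variation at most $C$, and*
$$a\le C\rho^N+o(1),\qquad|u-e_{k+1}|+|v-\hat z|\le C(M^{-1}+\rho^2)+o(1).\tag{10}$$
*For fixed $\eta\in(0,\rho_1)$, at the time $t''$ when $\rho=\eta$,*
$$|u-e_{k+1}|+|v-\hat z|\le C\eta^N+o(1).\tag{11}$$

*Proof.* Choose $\tau'$ with $G_{k+1}(\tau')=M^2$, and let $t'$ be the corresponding time in Lemma 2.5. By (3), $\tau_{k+1}-\tau'\le C/M$. Row $k+1$ of $Z_k(\tau')$ has norm $M+o(1)$ and is a bounded vector plus a positive multiple of $z$. It is orthogonal up to $o(1)$ to the rest of the matrix, which equals $Z^++O(1/M)$. This proves (9). It also shows that $\rho(t')=(M+o(1))\alpha$ and that (10) holds at $t'$. The bound on $s_{k+2}$ follows from (6).

We continue for as long as $\rho\le\rho_1$ and $(u,v)$ stays within a small fixed distance of $(e_{k+1},\hat z)$. Then $b\le C\rho^N+Cn\alpha^N$, so Lemma 2.4 applies, and
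$$\dot\rho=(\alpha^2+\rho^2)^{(N-1)/2}u^\top Rv\asymp\rho^{N-1}.$$
This phase lasts at most $C(M\alpha)^{2-N}$, so the bound on $s_{k+2}$ remains valid. Changing variables from $t$ to $\rho$ gives
$$a+b\le C\rho^N+o(1),\qquad\int_{t'}^t(a+b)\le C\rho^2+o(1).\tag{12}$$

Put $\kappa=(\alpha^2+\rho^2)^{(N-1)/2}/\rho\asymp\rho^{N-2}$. Eigenvector perturbation applied to (7) gives
$$(I-\Pi_{k+1})\dot u=(\rho^2I-D_{k+1}D_{k+1}^\top)^{-1}(I-\Pi_{k+1})(\kappa\rho^2Rv+WR^\top u).$$
Also $\Pi_k\dot u=-\dot\Pi_ku$. With $\lambda=u^\top R_k^\sharp v$, Lemma 2.4 therefore yields
$$\dot u=\kappa\big[R_k^\sharp v-\lambda u+O(\alpha^2\rho^{-2}+a+b)\big]-\dot\Pi_ku,\tag{13}$$
and the transposed equation holds for $v$.

Let $Q$ project onto the orthogonal complement of $u^\sharp$ and the column space of $X_k^\sharp$. Define $Q'$ in the same way on the right, and put $\vartheta^2=|Qu|^2+|Q'v|^2$. Since $\Pi_ku=0$ and $\Pi_k'v=0$,
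$$|u-u^\sharp|+|v-v^\sharp|\le C(\vartheta+a).$$
We have $QR_k^\sharp=R_k^\sharp Q'=QR_k^\sharp Q'$, and this matrix has norm at most $\lambda-c$. The vector $\dot\Pi_ku$ lies in the range of $\Pi_k$, so $|Q\dot\Pi_ku|\le Ca(a+b)$. Thus (13) implies
$$\dot\vartheta\le-c\kappa\vartheta+C\kappa(\alpha^2\rho^{-2}+a+b)+C(a+b)^2 .\tag{14}$$
Since $\int\kappa\alpha^2\rho^{-2}dt\le CM^{-2}$, we obtain from (12) that
$$\vartheta(t)+c\int_{t'}^t\kappa\vartheta\le C(M^{-1}+\rho^2)+o(1).$$
This proves (10). For large $M$ and small $\rho_1$, it also shows that the phase ends at $\rho=\rho_1$. The bound on the total variation follows by integrating (13).

Finally, fix $\eta'<\eta$. While $\eta'\le\rho\le\eta$, inequalities (12) and (14) give $\dot\vartheta\le-\kappa(c\vartheta-C\eta^N-o(1))$, and $\int\kappa\,dt\ge c\log(\eta/\eta')$. Hence $\vartheta(t'')\le C(\eta'/\eta)^c+C\eta^N+o(1)$. As $\eta'$ is arbitrary, (11) follows. ∎

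### 2.5 The Transition

We must now show that the flow reaches $X_{k+1}$ rather than another critical point. We compare it with the *row flow*
$$\dot w_l=|w_l|^{N-1}A_l^\top\bar g\quad(l\le k+1),\qquad\bar g=y-\mathcal A\bar W,\qquad\bar W=\sum_{l\le k+1}|w_l|^{N-1}e_lw_l^\top,$$
started at $\bar W(0)=X_k+\eta^Ne_{k+1}\hat z^\top$ with $\eta$ rational. Its parameter vector $\bar\theta$ has layers
$$\bar W_1=\sum_le_lw_l^\top,\qquad\bar W_j=\operatorname{diag}(|w_1|,\dots,|w_{k+1}|,0,\dots,0)\quad(j\ge2).$$
Row $l$ of $\bar W$ has velocity
$$|w_l|^{2N-2}\big(I+(N-1)w_lw_l^\top/|w_l|^2\big)A_l^\top\bar g .\tag{15}$$
So $f(\bar W)$ decreases, and the rows stay bounded by Lemma 2.1(a).

The substitution $A_l\mapsto A_lO_l$ sends $w_l$ to $O_l^\top w_l$. Hence $\bar g(t)$ and $h_l(t)=A_l(A_l^\top A_l)^{-1}w_l(t)$ are bounded and invariant, and $w_l=A_l^\top h_l$. Apply Lemma 2.1(b) at rational times and use Lipschitz continuity in $t$. On bounded time intervals this gives
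$$\langle w_l,w_{l'}\rangle=o(1)\ \ (l\ne l'),\qquad R_kw_l=o(1)\ \ (l\le k),\qquad Z^+w_l=o(1).\tag{16}$$
It also shows that $R(\bar W)w_l$ is a multiple of $e_l$ up to $o(1)$. The velocity of $\bar\theta$ differs from $-\nabla\mathcal L(\bar\theta)$ only in the off-diagonal entries of the layers $j\ge2$. Therefore
$$|\dot{\bar\theta}+\nabla\mathcal L(\bar\theta)|=o(1).\tag{17}$$

**Lemma 2.7.** *There is $\rho_0\in(0,\rho_1/2]$ such that the following holds for $\eta<\rho_0$, with constants independent of $\eta$. The value $\bar\rho=|w_{k+1}|$ increases to $\rho_0$ at a time $\bar t\le C\eta^{2-N}$. On $[0,\bar t\,]$ we have $\dot{\bar\rho}\asymp\bar\rho^{N-1}$ and*
$$\nabla^2\mathcal L(\bar\theta)\succeq-(N-1)\dot{\bar\rho}/\bar\rho-C\dot{\bar\rho}-o(1).\tag{18}$$
*After time $\bar t$, all $|w_l|\ge c$, and $\|\bar W(\bar t+T)-X_{k+1}\|_F\le Ce^{-cT}$.*

*Proof.* On matrices supported on the first $k$ rows, $f$ is strongly convex with minimizer $X_k$. By (15), the excess loss $\varphi$ of the first $k$ rows of $\bar W$ satisfies $\dot\varphi\le-c\varphi+C\sqrt\varphi\,\bar\rho^N$, with $\varphi(0)=0$. While $\bar\rho$ is small and increasing, it follows that $\|\bar W-X_k\|_F\le C\bar\rho^N$. Then $\dot w_{k+1}=\bar\rho^{N-1}(z+O(\bar\rho^N))$, so
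$$w_{k+1}/\bar\rho=\hat z+O(\bar\rho^N),\qquad\dot{\bar\rho}=\big(\mu+O(\bar\rho^N)+o(1)\big)\bar\rho^{N-1}.\tag{19}$$
Thus $\bar\rho$ keeps increasing up to a small constant $\rho_0$.

At that time $f(\bar W)=f(X_k)-\mu\rho_0^N+O(\rho_0^{2N})+o(1)\le f(X_k)-c$. By Lemma 2.1(c), deleting any one of the $k+1$ rows leaves a loss of at least $f(X_k)-o(1)$. Hence all these rows stay bounded away from zero. Exponential convergence follows from (15) and strong convexity on the first $k+1$ rows.

It remains to prove (18). Let $\uparrow$ denote the first $k$ indices and $\downarrow$ the others. Write $\bar W_j=\operatorname{diag}(B,E)$ for $j\ge2$, so that $B\succeq c$ and $\|E\|=\bar\rho$. Put $U_i=\bar W_{i-1}\cdots\bar W_1$ and $U_1=I$. For a unit direction $\Delta=(\Delta_1,\dots,\Delta_N)$, expand the product at $\bar\theta+x\Delta$ as $\bar W+xW'+x^2W''+\cdots$. Then
$$\nabla^2\mathcal L(\bar\theta)[\Delta,\Delta]=|\mathcal AW'|^2-2\langle R_k,W''\rangle+O(\bar\rho^N).$$
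Define
$$H_i=B^{N-i}(\Delta_iU_i)^\uparrow,\qquad\Lambda_j=E^{N-j}\Delta_j^{\downarrow\uparrow}B^{j-1-N}\ \ (j\ge2),$$
and put $H=\sum_iH_i$ and $\Lambda=\sum_j\Lambda_j$. Block multiplication gives
$$W'=\begin{pmatrix}H\\ \Lambda Y_k\end{pmatrix}+O(\bar\rho^{N-1}),\qquad(W'')^\downarrow=\sum_{i<j}\Big[\Lambda_jH_i+E^{N-j}\Delta_j^{\downarrow\downarrow}E^{j-i-1}(\Delta_iU_i)^\downarrow\Big],$$
with the error measured in nuclear norm.

By (16), in pairings with $R_k$ we may delete the first $k$ rows of $U_i$, for $i\ge2$, at a cost $o(1)$. After this deletion $\|U_i\|=\bar\rho^{i-1}$ for all $i$. A term $\Lambda_jH_i$ with $i\ge j$ then contributes $O(\bar\rho^{N-j+i-1})=O(\bar\rho^{N-1})$, so the first part of the sum may be replaced by $\Lambda H$. The second part contributes to $2\langle R_k,W''\rangle$ at most
$$2\|R_k\|\bar\rho^{N-2}\sum_{i<j}\|\Delta_i\|_F\|\Delta_j\|_F\le(N-1)\mu\bar\rho^{N-2}+o(1).$$
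What remains is
$$\Big|\mathcal A\binom H{\Lambda Y_k}\Big|^2-2\langle R_k^\downarrow,\Lambda H\rangle .$$
This is the quadratic form of $\nabla^2F(0,Y_k)$ at $(\Lambda,H)$. It is nonnegative by Lemma 2.2, and is absent for $k=0$. Together with (19), this proves (18). ∎

The constant $N-1$ in (18) is essential. Errors grow by a factor of order $\eta^{1-N}$, while Lemma 2.6 supplies an initial error of order $\eta^N$.

**Lemma 2.8.** *For $k<r$, (I$_k$) implies (I$_{k+1}$).*

*Proof.* Fix $T$, and then a small $\eta$ and a large $M$. Constant orthogonal changes of the hidden bases preserve (1). By (5), we may thus assume $\theta(t'')=(V,S,\dots,S)$. Put $\chi(t)=|\theta(t''+t)-\bar\theta(t)|$.

*Initial error.* At time $t''$ we have $V=\Pi_kV+\eta uv^\top+D_{k+1}$, with $\|D_{k+1}\|_F\le C\sqrt n\,\alpha=o(1)$. Up to $o(1)$, the matrix $\Pi_kV$ arises from $\Pi_kW$ by taking $N$-th roots of its singular values. This operation is Lipschitz on rank-$k$ matrices near $X_k$, and the rows of $X_k$ are orthogonal up to $o(1)$. So (10) and (11) give $\|V-\bar W_1(0)\|_F\le C\eta^N+o(1)$. The map $V\mapsto(VV^\top)^{1/2}$ is also Lipschitz, and $\|S-(VV^\top)^{1/2}\|_F\le\sqrt n\,\alpha$. With (16) we conclude that
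$$\chi(0)\le C\eta^N+o(1).$$

*Propagation.* By Lemma 2.1(a), the second and third derivatives of $\mathcal L$ are bounded on bounded sets, uniformly in the dimensions. While $t\le\bar t$ and $\chi\le\bar\rho^{N-1}$, estimates (17) and (18) give
$$\dot\chi\le\big((N-1)\dot{\bar\rho}/\bar\rho+C\dot{\bar\rho}\big)\chi+o(1),\qquad\text{hence}\qquad\chi\le C\eta\,\bar\rho^{N-1}+o(1).$$
For small $\eta$ this holds on all of $[0,\bar t\,]$. On $[\bar t,\bar t+T]$, Grönwall's inequality gives $\chi\le C_T\eta+o(1)$. At the time $t^+=t''+\bar t+T$ we therefore have
$$|\alpha^{N-2}t^+-\tau_{k+1}|\le C/M+o(1),\qquad\|\Pi_{k+1}W-X_{k+1}\|_F\le Ce^{-cT}+C_T\eta+o(1).\tag{20}$$

*The tail.* Abbreviate $\Pi=\Pi_{k+1}$ and $\Pi'=\Pi_{k+1}'$. We claim that on $[t',t^+]$
$$\|\Pi Z^+\|+\|Z^+\Pi'\|\le C_T(M^{-1}+\eta)+o(1).\tag{21}$$
The first $k+1$ rows of $Z^+$ vanish, and $Z^+w_l=o(1)$. So it suffices to compare $\Pi$ and $\Pi'$ with the projections onto the spans of $e_1,\dots,e_{k+1}$ and of $w_1,\dots,w_{k+1}$. Before $t''$, use (10) and the vectors $w_l(0)$. After $t''$, use that $\Pi$ and $\Pi'$ are singular projections of $W_N$ and $W_1$. Their distance to those of $\bar W_N$ and $\bar W_1$ is at most $C\chi/\min_l|w_l|$. This proves (21).

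The total variation of $\Pi$ and $\Pi'$ on $[t',t^+]$ is at most $C_T$. Up to time $t''+\bar t$ this is Lemma 2.6, because $\rho\le\rho_0+\chi<\rho_1$. Afterwards it follows from (7), because the gap is bounded below.

By (8), the difference $\Xi=\alpha^{-1}D_{k+1}-Z^+$ satisfies
$$\dot\Xi=O(\alpha^{N-2})-\dot\Pi\,\Xi-\Xi\,\dot\Pi'-\tfrac d{dt}(\Pi Z^++Z^+\Pi').$$
Integrate, and use (9), (21) and Grönwall's inequality. The result is
$$\|\Xi(t^+)\|\le C_T(M^{-1}+\eta)+o(1).\tag{22}$$
The bounds (20) and (22) become arbitrarily small if we choose first $T$ and then $\eta$ and $M$. A diagonal choice gives (I$_{k+1}$). ∎

**Proof of Theorem 1.2.** By induction, (I$_k$) holds for all $k\le r$. Since $\|W-X_k\|_*\le Ca+b+o(1)$, Lemma 2.5 covers every plateau of finite length. The infinite plateau, with $k=r$ and $\omega=0$, is covered in Section 3.1. The formulas for $X_k$ are Lemma 2.1(c). ∎

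## 3 Implicit Bias of Gradient Flow

In this section $\omega=0$.

### 3.1 Recovery

**Proof of Theorem 1.1.** Put $g=y-\mathcal AW$. Since $S\succeq\alpha I$, the gradient in the first layer gives
$$|\nabla\mathcal L|\ge\alpha^{N-1}\|\mathcal A^*g\|_F\ge\alpha^{N-1}s_m(\mathcal A)|g|.$$
Hence $\frac d{dt}|g|=-|\nabla\mathcal L|^2/|g|\le-\alpha^{N-1}s_m(\mathcal A)|\dot\theta|$, and
$$\int_t^\infty|\dot\theta|\le\frac{|g(t)|}{\alpha^{N-1}s_m(\mathcal A)}.\tag{23}$$
In particular, almost surely the flow converges for every $\alpha$.

(a) Here $X_r=X_r^\sharp=\widehat W$. Start from (I$_r$), and let $t^*=t_r+C'\log(1/\alpha)$ with $C'$ large. By (6), $\|D_r\|\le C\alpha$ on $[t_r,t^*]$, so $b\le Cn\alpha^N$ there. Lemma 2.4 gives $a(t^*)\le Cn\alpha^N$, and hence $|g(t^*)|\le Cn\alpha^N$.

By (23) and Lemma 2.1(a), the rest of the trajectory has length at most $C\sqrt n\,\alpha$. The distance from $W_1$ to the matrices of rank $r$ therefore stays below $C\sqrt n\,\alpha$ in Frobenius norm. For all $t\ge t^*$ it follows that
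$$b\le\sum_{i>r}\big(\alpha^2+s_i(V)^2\big)^{N/2}\le C(\sqrt n\,\alpha)^N .$$
Lemma 2.4 gives the same bound for $a$. Since $\alpha^{N-2}t^*\to\tau_r$, this proves (a). It also shows that $a+b=o(1)$ on $[t_r,\infty)$, which completes Theorem 1.2.

(b) The frame $(x_1,\dots,x_r)$ ranges over a connected manifold of dimension $rd-r(r+1)/2>m$. For fixed $\mathcal A$, the map from frames to $y$ is analytic. It has constant rank at most $m$ on an open set of full measure. By the constant rank theorem and Fubini's theorem, every measurable set on which it is injective is null.

The frames recovered by any given measurable estimator form such a set. So the recovery probability for a uniformly random frame is zero. For the flow (1)–(2), this probability does not depend on the frame, by rotation invariance. ∎

### 3.2 Comparison with Convex Penalties

For the nuclear norm, the following bound is the wide limit of the known phase transition [6, 1]. We include a short proof for general penalties.

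**Proposition 3.1.** *Let $r<\delta<r(2-r/n_0)$ and $n\ge n_0$. With probability tending to one as $d\to\infty$, the following holds for every convex $\mathcal R:\mathbb R^{n\times d}\to\mathbb R$ that depends only on singular values and has $\mathcal R(\widehat W)>\mathcal R(0)$. The matrix $\widehat W$ does not minimize $\mathcal R$ subject to $\mathcal AW=y$.*

*Proof.* Otherwise some nonzero subgradient $Z$ at $\widehat W$ is orthogonal to $\ker\mathcal A$. A subgradient of such a function shares an ordered singular value decomposition with the base point [11]. So $Z=\sum_{i\le r}z_ie_ix_i^\top+Z_\perp$ with $z_i\ge\|Z_\perp\|$, where $e_i^\top Z_\perp=0$ and $Z_\perp x_i=0$ for $i\le r$.

We seek $H=-\sum_{i\le r}e_ix_i^\top+H_1+H_2\in\ker\mathcal A$. Here $H_1$ and $H_2$ annihilate all $x_i$, and are supported on the first $r$ rows and the remaining rows, respectively. Eliminating $H_1$ leaves $p=m-r(d-r)$ Gaussian equations in $(n-r)(d-r)$ unknowns. Their right-hand side is independent of the coefficients and has squared norm $(1+o(1))rp/m$. The least norm solution satisfies
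$$\|H_2\|_*^2\le(n-r)\|H_2\|_F^2=(1+o(1))\frac{(n-r)\,r\,(\delta-r)}{n-\delta}<r^2.$$
Thus $\langle Z,H\rangle\le-\sum_iz_i+\|Z_\perp\|\,\|H_2\|_*<0$, a contradiction. ∎

### 3.3 Effective Rank

**Proof of Theorem 1.3.** Fix $1\le k<r$, and write $\sigma=\sigma_{k+1}$, $\nu=\nu_k$ and $\nu'=\nu_{k+1}$. Since $\delta>r$, we have $\nu'<\sigma^2$. Therefore $\nu-\nu'=(\sigma^2-\nu')/(\delta-k)>0$. For $i\le k$, concavity of the square root gives
$$\sqrt{\sigma_i^2+\nu}-\sqrt{\sigma_i^2+\nu'}<\sqrt{\sigma^2+\nu}-\sqrt{\sigma^2+\nu'}\le\sqrt{\sigma^2+\nu'}\Big(\sqrt{1+\tfrac1{\delta-k}}-1\Big).$$
The quantity $(k-1)\big(\sqrt{1+1/(\delta-k)}-1\big)$ increases with $k$. At $k=r-1$ it is at most one exactly when $\delta\ge\delta_*$. In that case
$$\sum_{i=2}^{k+1}\sqrt{\sigma_i^2+\nu'}>\sum_{i=2}^k\sqrt{\sigma_i^2+\nu},$$
and $\nu'<\nu$ yields $E_{k+1}>E_k$.

If $\delta<\delta_*$, let $\sigma_2,\dots,\sigma_r\to1$ and $\sigma_1\to\infty$. Then
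$$\sigma_1(E_{r-1}-E_r)\to(r-2)\sqrt{1+\tfrac1{\delta-r+1}}-(r-1)>0 .$$
Finally, for $r\ge2$ the inequality $\delta_*>r$ is equivalent to $r\ge5$. ∎

For example, $\delta=5.1$ and the spectrum $(10,\,1.03,\,1.02,\,1.01,\,1)$ give $E_4\approx1.417$ and $E_5=1.406$. The components not yet learned act as measurement noise and inflate the learned singular values. Learning the last component removes this inflation.

## 4 Discussion

For wide Gaussian matrix sensing, gradient flow on a deep factorization passes through the oracle least squares estimators of increasing rank. Its recovery threshold is the number of degrees of freedom.

Three restrictions remain. First, the aspect ratio must be large, and our $K$ is not explicit. We make no claim about the threshold for square matrices, where the left singular vectors no longer stay close to those of $\widehat W$ during training.

Second, the singular values are fixed and distinct. Repeated values make the intermediate minimizers nearly degenerate, so Lemma 2.2 would have to be replaced.

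Third, we treat the flow at depth $N\ge3$. For each instance, gradient descent with small enough steps inherits the conclusions on bounded time intervals, but we give no step size. At depth two the small singular values evolve on a logarithmic time scale, and Section 2.3 does not apply.

## Appendix A: Proof of Lemma 2.1

We use the following fact [20]. For $p\ge q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt q+x$ of $\sqrt p$, with probability at least $1-2e^{-x^2/2}$.

(a) A union bound over nets of the three unit spheres gives
$$\sup_{|h|=|u|=|v|=1}\langle h,\mathcal A(uv^\top)\rangle\le C\sqrt{(m+n+d)/m}.$$
This and $|\xi|\to\omega$ prove the upper bounds. The lower bounds follow from the fact above, applied to $\mathcal A^*$ and to $[A_1,\dots,A_r]$. Here we use $r<\delta<\lfloor\delta\rfloor+1\le n$.

(b) Let $i\ne l$ be at most $r$. Replace $A_l$ by $A_lO_l$, with $O_l$ uniformly distributed among the orthogonal matrices fixing $x_l$. This preserves the joint law. It leaves $A_i^\top h$ unchanged and rotates the component of $A_l^\top h'$ orthogonal to $x_l$ uniformly. Hence
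$$\langle A_i^\top h,A_l^\top h'\rangle=\langle A_i^\top h,x_l\rangle\langle x_l,A_l^\top h'\rangle+o(1).$$
Rotating $A_i$ instead shows that $\langle A_i^\top h,x_l\rangle=o(1)$.

Now condition on $A_1,\dots,A_r,\xi$. The last $n-r$ rows of $\mathcal A^*h$ and $\mathcal A^*h'$ are bounded linear combinations of $G/\sqrt m$ and $G'/\sqrt m$, for independent standard Gaussian matrices $G,G'$. Since $n/d\to0$, we have $GG^\top/d=I+o(1)$ and $GG'^\top/d=o(1)$. Also $Gv/\sqrt d=o(1)$ for each fixed unit vector $v$, and the same holds for $G'$. So the mixed blocks are $o(1)$, and the lower diagonal block is
$$\delta^{-1}\langle h,h'\rangle I+o(1).\tag{24}$$

(c) Put $J=[A_1,\dots,A_k]$ and $\zeta=\xi+\sum_{k<i\le r}\sigma_iA_ix_i$. The vector $\zeta$ is independent of $J$, with independent Gaussian entries of variance $(\delta-k)\nu_k/m$. The first $k$ rows of $X_k-\widehat W$ form the vector $J^\dagger\zeta\in\mathbb R^{kd}$. Its law is rotation invariant, and its squared norm has the law of
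$$(\delta-k)\nu_k\,\chi^2_{kd}/\chi^2_{m-kd+1}\longrightarrow k\nu_k .$$
This gives both formulas for $X_k$.

The residual $g_k$ is the projection of $\zeta$ onto the orthogonal complement of the range of $J$, which has dimension $m-kd$. Hence
$$|g_k|^2\to q_k\Big(\omega^2+\sum_{i>k}\sigma_i^2\Big)=\delta q_k^2\nu_k,\qquad\langle A_ix_i,g_k\rangle\to q_k\sigma_i\quad(k<i\le r).$$
The same computation for another set of $k$ rows omits at least as much of $\sum_i\sigma_i^2$. This proves the lower bound on $f$.

The ranges are nested, so $\langle g_j,g_l\rangle=|g_l|^2$ for $j\le l$. For $l<i\le r$, the restriction of $A_i$ to $x_i^\perp$ is independent of $(g_j,g_l)$. Thus
$$\langle A_i^\top g_j,A_i^\top g_l\rangle=q_jq_l\sigma_i^2+\delta^{-1}|g_l|^2+o(1)=\Gamma_i(j,l)+o(1).$$
Together with (b) and (24), this is the formula for $R_jR_l^\top$. ∎

## Appendix B: The Plateau Times

On the $k$-th interval, $\gamma_{ik}$ reaches the value $x$ after time
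$$\int_0^x(1+G_i)^{-(N-1)/2}\,d\gamma_{ik},$$
where the earlier coordinates are held fixed. The numbers $\Gamma_i(j,l)$ are nonnegative and nonincreasing in $i$. By induction on $k$, so are the $\gamma_{ij}$ with $i>k$.

Let $k<r$. For $i=k+1$ and $x=\infty$ the integral is finite, because $N\ge3$ and $\Gamma_{k+1}(k,k)>0$. Its value is $\tau_{k+1}-\tau_k$. For $i>k+1$ the integrand is strictly larger at every $\gamma_{ik}>0$, because $\sigma_i<\sigma_{k+1}$. These $\gamma_{ik}$ therefore remain bounded up to $\tau_{k+1}$, and the recursion continues. All indices $i>r$ give the same functions, so the bounds do not depend on $n$.

For $k=r$ we have $\Gamma_{r+1}(j,r)=q_r^2\nu_r$. The last blow-up time is therefore finite exactly when $\omega>0$.
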